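# An error floor for change-point estimation from functional principal component scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

A change in the mean of independent functional observations is often dated from a fixed number $d$ of estimated principal component scores. We determine how reliable this can be when the errors have $q>2$ moments and the change is not orthogonal to the leading components. We assume a positive definite covariance, a fixed direction of change and two spectral nondegeneracy conditions. Every estimator computed from the scores then misses the change-point by a fixed fraction of the sample size $n$ with worst-case probability at least of order $n^{-m(q/2-1)}$. The integer $m$ is determined by a Rayleigh quotient of the change, and it can equal one for any $d$. For a change of constant size this order is attained, while an estimator using the whole curves fails with exponentially small probability. For the estimator of Aue, Gabrys, Horváth and Kokoszka we find the exact order of the worst-case tail under a constant change. For constant and shrinking changes, we also determine exactly when $q$ moments guarantee uniform integrability of the $p$th power of its normalized error, $p<q-1$.

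**Keywords:** Change-point estimation; Principal component scores; Minimax lower bound; Moment conditions.

**Abbreviated Title:** Error Floor for Score-Based Estimators.

**AMS Subject Classification:** Primary 62R10, 62H25; Secondary 62C20, 62G20.

## 1 Introduction

Functional principal component analysis turns a sample of curves into a sample of short vectors, to which multivariate methods can be applied. Much of change-point analysis for functional data was built in this way; see Berkes *et al.* (2009), Aue *et al.* (2009), Hörmann and Kokoszka (2010) and Aston and Kirch (2012). The recognized weakness of the approach is that a change orthogonal to the leading components goes unnoticed. This has prompted the change-aligned components of Torgovitski (2015) and Jiao *et al.* (2022), and the fully functional estimator of Aue *et al.* (2018). We show that the reduction to scores has an unavoidable cost even when the change is not orthogonal to these components, and we compute its order.

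Let $H=\mathcal L^2[0,1]$, and write $x\otimes y$ for the operator $z\mapsto\langle y,z\rangle x$. The observations are

$$X_i=\mu+\Delta\,\mathbb I\{i>k^*\}+Y_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $Y_i$ are independent, identically distributed and centered, with covariance operator $K$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\dots$ and $\hat\varphi_1,\hat\varphi_2,\dots$ be the eigenvalues and eigenfunctions of

$$\hat K=\frac1n\sum_{i=1}^n(X_i-\bar X)\otimes(X_i-\bar X).$$

For fixed $d$, the scores are $\hat{\boldsymbol\eta}_i=(\langle X_i-\bar X,\hat\varphi_\ell\rangle)_{\ell\le d}$. The estimator $\hat k_n$ of Aue *et al.* (2009) is the smallest maximizer of $|S(k)|$ over $1\le k\le n$, where

$$S(k)=\sum_{i=1}^k(X_i-\bar X),\qquad |x|^2=\sum_{\ell=1}^d\frac{\langle x,\hat\varphi_\ell\rangle^2}{\hat\lambda_\ell}.\tag{1.2}$$

We put $\hat k_n=1$ if $\hat\lambda_d=0$.

If $k^*=\lfloor\theta n\rfloor$ with $0<\theta<1$, then $\hat K$ estimates $K_A=K+\theta(1-\theta)\Delta\otimes\Delta$. Denote the eigenvalues and eigenfunctions of $K_A$ by $\gamma_\ell$ and $\psi_\ell$, and let $\boldsymbol\delta=(\gamma_\ell^{-1/2}\langle\Delta,\psi_\ell\rangle)_{\ell\le d}$. The known limit theory can be summarized as follows.

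**Theorem 1.1** (Aue *et al.*, 2009) *Let $\mathbb E\|Y_1\|^4<\infty$, let the leading eigenvalues be distinct, and let $\boldsymbol\delta\neq\mathbf 0$. For a constant change, $\hat k_n-k^*$ converges in distribution to the maximizer of a two-sided random walk with negative drift, assumed here to be unique. If $\|\boldsymbol\delta\|\to0$ and $n\|\boldsymbol\delta\|^2/\log\log n\to\infty$, then $\|\boldsymbol\delta\|^2(\hat k_n-k^*)$ converges in distribution to the maximizer of a two-sided Brownian motion with negative drift.*

Aue *et al.* (2009) assess their estimator by its bias, mean absolute error and root mean square error. These quantities depend on rare gross errors, which Theorem 1.1 does not control. We ask how far the theorem can be strengthened to tail bounds and convergence of moments, and whether a different use of the scores could do better.

Ferger (2001) obtained tail bounds and $L^p$ rates for change-point estimators that involve no estimated projection. Aue *et al.* (2018) obtained limit laws under just over two moments by dispensing with the projection. The sensitivity of change-point methods and of principal components to outliers is also well known; see Fearnhead and Rigaill (2019) and Hubert *et al.* (2026). We are not aware of earlier sharp tail bounds for $\hat k_n$, or of a lower bound that separates all procedures based on the estimated scores from those based on the curves.

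Section 2 states such results. Section 3 illustrates them for the Brownian bridge covariance, and Section 4 contains the proofs.

## 2 Score-based estimators and their error bounds

We assume that $K$ is injective. Its eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ are then positive, and its eigenfunctions $\varphi_\ell$ form a basis. To treat constant and shrinking changes together, let

$$\Delta=\varepsilon_ne,\qquad\|e\|=1,\qquad0<\varepsilon_n\to\varepsilon\in[0,\infty),$$

with $e$ fixed. From now on $K_A$ denotes the limit $K+\theta(1-\theta)\varepsilon^2e\otimes e$, and $\gamma_\ell,\psi_\ell$ refer to this operator. We assume throughout that

$$\gamma_d>\gamma_{d+1}\quad\text{and}\quad\langle e,\psi_\ell\rangle\ne0\ \text{ for some }\ell\le d,\tag{2.1}$$

and that the Rayleigh quotient of the change satisfies

$$R=\langle K_Ae,e\rangle\notin\{\gamma_1,\dots,\gamma_d\}.\tag{2.2}$$

Under (2.1), $\|\boldsymbol\delta\|$ has exact order $\varepsilon_n$. Fix $q>2$ and define

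$$m=1+\#\{\ell\le d:\gamma_\ell<R\},\qquad\pi_n=n^{-m(q/2-1)}.\tag{2.3}$$

Since $R<\gamma_1$, we have $1\le m\le d$.

Call an estimator *score-based* if it is a possibly randomized function of the matrix

$$\Gamma=(\hat{\boldsymbol\eta}_i^T\hat{\boldsymbol\eta}_j)_{1\le i,j\le n}.$$

This matrix determines $\hat\lambda_1,\dots,\hat\lambda_d$ and the time-ordered scores, up to the arbitrary choice of eigenfunctions within each eigenspace. Thus $\hat k_n$ is score-based. So is any weighted, rank-based, robust or likelihood procedure applied to the scores, as long as it does not depend on that choice.

Let $M$ exceed the $q$th moment of the norm of a centered Gaussian element with covariance $K$. Let $\mathcal P$ be the class of centered laws with

$$\mathbb E\|Y_1\|^q\le M,\qquad\|\mathrm{Cov}(Y_1)-K\|\le\eta,$$

and let $I_n=\{k:|k/n-\theta|\le\eta\}$. Here $\eta>0$ is fixed and sufficiently small in terms of $K,e,\theta,\varepsilon,d$. For integers $L\ge1$, the worst-case tail of an estimator $\tilde k$ is

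$$r_n(\tilde k,L)=\sup_{\mathcal P}\ \max_{k^*\in I_n}\mathbb P(|\tilde k-k^*|\ge L).$$

All bounds below hold for sufficiently large $n$. The positive constants $c,C$ may depend on the quantities fixed above, but not on $n$ or $L$.

We begin with the lower bound.

**Theorem 2.1** *Assume (2.1) and (2.2). Every score-based estimator $\tilde k$ satisfies*

$$r_n(\tilde k,L)\ge c\,\pi_n,\qquad1\le L\le cn.$$

*For each $n$, the bound holds already for one law in $\mathcal P$ whose covariance is exactly $K$. It holds even if this law, $\mu$ and $\Delta$ are known.*

Enlarging the tolerance $L$ up to a fixed fraction of the sample therefore cannot push the error probability below order $\pi_n$. For constant changes this floor is sharp, and it is caused by the reduction to scores.

**Theorem 2.2** *Assume (2.1), (2.2) and $\varepsilon_n=\varepsilon>0$. There are a score-based estimator $\check k_n$ and an estimator $k_n^\circ$ based on the whole curves, both with tuning constants depending on the fixed quantities above, such that for $1\le L\le n$,*

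$$r_n(\check k_n,L)\le C\{\exp(-cL)+\pi_n\},\qquad r_n(k_n^\circ,L)\le C\exp(-cL).$$

For example, let the change be constant, $q=4$ and $m=1$. The minimax mean square error among score-based estimators then has exact order $n$, whereas the mean square error of $k_n^\circ$ is bounded.

The exponent has the following meaning. A curve of norm of order $\sqrt n$ can appear in the sample with probability of order $n^{1-q/2}$, and it adds a rank one operator to $\hat K$. We show that $m$ is the smallest number of such additions that make $e$ orthogonal to all $d$ leading eigenfunctions. If $\langle e,\psi_1\rangle\neq0$, one might expect that $d$ curves are needed, to push $\psi_1$ out of the leading group. However, one curve proportional to $be-K_Ae$ turns $e$ itself into an eigenfunction, with any prescribed eigenvalue $b>R$. When $R<\gamma_d$, this single curve hides the change from all $d$ components.

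We next turn to the estimator of Aue *et al.* (2009).

**Theorem 2.3** *Assume (2.1) and (2.2). For $1\le L\le n$,*

$$r_n(\hat k_n,L)\le C\{\exp(-cL\varepsilon_n^2)+L^{1-q}\varepsilon_n^{-q}+\pi_n\}.$$

*For $C\varepsilon_n^{-2}\le L\le cn$,*

$$r_n(\hat k_n,L)\ge c\{L^{1-q}\varepsilon_n^{-q}+\pi_n\}.$$

*In particular, for a constant change, $r_n(\hat k_n,L)\asymp L^{1-q}+\pi_n$ uniformly in $1\le L\le cn$.*

The unfavorable laws in these bounds vary with $n$. The last theorem concerns a fixed error law, as in Theorem 1.1.

**Theorem 2.4** *Assume (2.1) and (2.2), and let $0<p<q-1$. Consider the condition*

$$(n\varepsilon_n^2)^p=\mathcal O\big(n^{m(q/2-1)}\big).\tag{2.4}$$

*(i) If (2.4) holds and $k^*=\lfloor\theta n\rfloor$, then the variables $(\varepsilon_n^2|\hat k_n-k^*|)^p$ are uniformly integrable for every centered error law with covariance $K$ and finite $q$th moment.*

*(ii) If (2.4) fails, there is such a law, not depending on $n$, for which*

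$$\limsup_{n\to\infty}\mathbb E\big[(\varepsilon_n^2|\hat k_n-k^*|)^p\big]=\infty,\qquad k^*=\lfloor\theta n\rfloor.$$

*Under the same law, every sequence of score-based estimators satisfies*

$$\limsup_{n\to\infty}\ \max_{k^*\in I_n}\mathbb E\big[(\varepsilon_n^2|\tilde k_n-k^*|)^p\big]=\infty.$$

Thus (2.4) is the exact condition for adding convergence of $p$th moments to Theorem 1.1. For a constant change it reads

$$q\ge2+\frac{2p}{m}.$$

Four moments always suffice for the bias and the mean absolute error, and no smaller number suffices when $m=1$. In that case the mean square error requires six moments. With $q=4$ and $m=1$, the normalized mean square error is bounded for every error law if and only if $\varepsilon_n=\mathcal O(n^{-1/4})$.

We do not treat growing $d$, dependent errors, or the ties excluded by (2.1) and (2.2).

## 3 Behavior in examples

Let $K$ be the Brownian bridge covariance, so that $\lambda_\ell=(\pi\ell)^{-2}$ and $\varphi_\ell(t)=\sqrt2\sin(\ell\pi t)$. Let the change be constant.

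Condition (2.1) holds whenever $\langle e,\varphi_d\rangle\ne0$. Indeed, $\langle K_Ax,x\rangle>\lambda_d$ then holds for all unit vectors $x$ in the span of $\varphi_1,\dots,\varphi_d$, so that $\gamma_d>\lambda_d\ge\gamma_{d+1}$. If $\psi_1,\dots,\psi_d$ were all orthogonal to $e$, then $K$ would have $d$ eigenvalues above $\lambda_d$, which is impossible.

**Example 3.1** Table 1 of Aue *et al.* (2009) uses $\Delta(t)=t$ and $\theta\in\{1/4,1/2,3/4\}$. Here $K\Delta(t)=(t-t^3)/6$, and

$$R=\frac1{15}+\frac{\theta(1-\theta)}3>\frac1{\pi^2}\ge\gamma_2.$$

Also $R<\gamma_1$, because $\Delta$ is not an eigenfunction. Hence $m=d$. For the values $d=2,3$ used in that table, the mean square error of $\hat k_n$ is bounded under every error law with this covariance and four moments. For $d=1$ it is not.

**Example 3.2** Let $d$ be arbitrary, and let $\Delta$ be the indicator of $[0,h]$ with $0<h<2/(\pi d)^2$. Then $\langle e,\varphi_d\rangle>0$. The covariance kernel is at most $1/4$, so $R\le h/4+h/4<\lambda_d$ and $m=1$. For such a localized change, six moments are needed to guarantee a bounded mean square error.

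**Example 3.3** The phenomenon also occurs for simple error laws. Let $d=1$ and $\Delta\equiv1$. In the Karhunen–Loève expansion of the Brownian bridge, replace the second standardized score by $(N+T)/\sqrt2$. Here $N$ is standard normal, and $T$ is an independent Student variable with five degrees of freedom, scaled to unit variance. The covariance is unchanged and the fourth moment is finite. Nevertheless, for $k^*=\lfloor\theta n\rfloor$ and all large $n$,

$$\mathbb E(\hat k_n-k^*)^2\ge c\sqrt n.\tag{3.1}$$

This is verified in Subsection 4.5.

## 4 Proofs

Subsection 4.1 identifies the role of $m$ and collects the tools shared by the proofs. The four theorems are proved in Subsections 4.2–4.5. Two longer estimates are deferred to the appendices.

### 4.1 Preliminary calculations

For a compact self-adjoint operator $B$, let $\lambda_j(B)$ be its $j$th largest eigenvalue in the min–max sense. Its *leading space* is the span of its first $d$ eigenfunctions. We use Weyl's inequalities: $|\lambda_j(B)-\lambda_j(B')|\le\|B-B'\|$, and

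$$\lambda_{j+r}(B+D)\le\lambda_j(B)\le\lambda_j(B+D)$$

for $D\ge0$ of rank at most $r$. If $\vartheta=\lambda_d(B)-\lambda_{d+1}(B)>0$, the projection onto the leading space is smooth in the ball of radius $\vartheta/4$ around $B$, with Lipschitz constant $C/\vartheta$; see Davis and Kahan (1970).

We also need two probability inequalities for independent centered elements $Z_1,\dots,Z_h$ of a separable Hilbert space. If $\|Z_i\|\le b$ and $\sum\mathbb E\|Z_i\|^2\le v$, Theorems 3.4 and 3.5 of Pinelis (1994) give

$$\mathbb P\Big(\Big\|\sum_{i\le h}Z_i\Big\|\ge x\Big)\le2\min\Big\{\Big(\frac{3v}{xb}\Big)^{x/b},\ \exp\Big(-\frac{x^2}{2hb^2}\Big)\Big\}.\tag{4.1}$$

If instead the moments $\mathbb E\|Z_i\|^q$ are bounded by a constant, then $\mathbb E\|\sum Z_i\|\le C\sqrt h$. The Fuk–Nagaev inequality of Einmahl and Li (2008, Theorem 3.1) then gives

$$\mathbb P\Big(\max_{j\le h}\Big\|\sum_{i\le j}Z_i\Big\|\ge x\Big)\le C\exp(-cx^2/h)+Chx^{-q}.\tag{4.2}$$

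Put $\nu=d+1-m$ and $H_N=\mathrm{span}(\varphi_1,\dots,\varphi_N)$. By (2.1)–(2.3), we have $\gamma_\nu>\max(R,\gamma_{\nu+1})$. If $m\ge2$, then also $\gamma_{\nu+1}<R$.

The first lemma shows that $m$ curves can hide the change.

**Lemma 4.1** *There are $N$ and $w_1,\dots,w_m\in H_N$ such that, with $W=\sum_jw_j\otimes w_j$,*

$$\lambda_d(K_A+W)>\lambda_{d+1}(K_A+W),$$

*and the leading space $E$ of $K_A+W$ is contained in $H_N\cap e^\perp$.*

**Proof.** Fix $b$ with $\max(R,\gamma_{\nu+1})<b<\gamma_\nu$. Define

$$w=\frac{be-K_Ae}{\sqrt{b-R}},\qquad Tx=x-\frac{\langle w,x\rangle}{\sqrt{b-R}}\,e.$$

Expanding the right-hand side shows that

$$\langle(K_A+w\otimes w-b)x,x\rangle=\langle(K_A-b)Tx,Tx\rangle.$$

If the left-hand form is positive definite on a subspace, then $T$ is injective there and $K_A-b$ is positive definite on the image. Such a subspace has dimension at most $\nu$. Hence $\lambda_{\nu+1}(K_A+w\otimes w)\le b$.

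Let $\tau=\theta(1-\theta)\varepsilon^2$, and note that $b-\tau>\langle Ke,e\rangle>0$. Let $e_N$ be the projection of $e$ onto $H_N$, and set

$$w_1=\frac{(b-\tau-K)e_N}{\langle(b-\tau-K)e_N,e_N\rangle^{1/2}}\in H_N.$$

This is well defined for large $N$ and tends to $w$. Fix $N>d$ so large that $\lambda_{N+1}\le b-\tau$ and that $B=K_A+w_1\otimes w_1$ satisfies $\lambda_{\nu+1}(B)<\gamma_\nu$. Since $B\ge K_A$, exactly $\nu$ eigenvalues of $B$ lie in $[\gamma_\nu,\infty)$.

By construction, $(K+w_1\otimes w_1)e_N=(b-\tau)e_N$. The $(N-1)$-dimensional space $H'=H_N\cap e^\perp$ is therefore invariant under $K+w_1\otimes w_1$, and hence under $B$. Its orthogonal complement is $\mathrm{span}(e_N)\oplus H_N^\perp$. There $K+w_1\otimes w_1$ has norm $b-\tau$, so $B$ has norm at most $b$. It follows that the first $\nu$ eigenfunctions $f_1,\dots,f_\nu$ of $B$ lie in $H'$.

Choose further orthonormal eigenfunctions $f_{\nu+1},\dots,f_d$ of $B$ in $H'$, and put $w_j=\sqrt{\gamma_\nu}\,f_{\nu+j-1}$ for $2\le j\le m$. Then $K_A+W$ has exactly $d$ eigenvalues in $[\gamma_\nu,\infty)$, with eigenfunctions $f_1,\dots,f_d$. □

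Fewer curves cannot hide the change, however large they are.

**Lemma 4.2** *There are $\eta_1,c>0$ with the following property. Let $B$ be compact and self-adjoint with $\|B-K_A\|\le\eta_1$. Let $D\ge0$ either have rank at most $m-1$ or be a multiple of $e\otimes e$. Then $\lambda_d(B+D)\ge c$, and the projection $P$ onto any leading space of $B+D$ satisfies $\|Pe\|\ge c$.*

**Proof.** We have $\lambda_d(B+D)\ge\gamma_d-\eta_1$. Let $P_0$ project onto the leading space of $B$. By (2.1), $\|P_0e\|\ge c$ for small $\eta_1$. This settles the case $D=0$.

Let $D=t\,e\otimes e$ with $t>0$. Ky Fan's maximum principle gives $\mathrm{tr}\,P(B+D)\ge\mathrm{tr}\,P_0(B+D)$ and $\mathrm{tr}\,P_0B\ge\mathrm{tr}\,PB$. Adding these inequalities yields $\|Pe\|\ge\|P_0e\|$.

Finally, let $m\ge2$ and $\mathrm{rank}\,D\le m-1$. Then $\lambda_{d+1}(B+D)\le\gamma_{\nu+1}+\eta_1$. For $f=e-Pe$,

$$R-2\gamma_1\|Pe\|\le\langle K_Af,f\rangle\le\langle(B+D)f,f\rangle+\eta_1\le\gamma_{\nu+1}+2\eta_1.$$

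Since $R>\gamma_{\nu+1}$, the claim follows for small $\eta_1$. □

Let $\hat P$ be the projection onto $\mathrm{span}(\hat\varphi_1,\dots,\hat\varphi_d)$. For a constant $a_0>0$, call an index $i$ *large* if $\|Y_i\|>a_0\sqrt n$, and put $Y_i'=Y_i\mathbb I\{\|Y_i\|\le a_0\sqrt n\}$.

**Lemma 4.3** *For a suitable $a_0$, there are events $\Omega_n$ such that, uniformly over $\mathcal P$ and $k^*\in I_n$,*

$$\mathbb P(\Omega_n^c)\le\{n\mathbb P(\|Y_1\|>a_0\sqrt n)\}^m+C\pi_n/n\le C\pi_n.\tag{4.3}$$

*On $\Omega_n$ the following hold.*

*(i) There are at most $m-1$ large indices, and $\sum\|Y_i'\|^2\le Cn$.*

*(ii) $\hat K=B+D$, where $\|B-K_A\|\le\eta_1/2$, and $D\ge0$ has rank at most the number of large indices.*

*(iii) $\hat\lambda_d\ge c$ and $\|\hat Pe\|\ge c$.*

**Proof.** The first term in (4.3) bounds the probability of $m$ or more large indices.

Put $t_i=\mathbb I\{i>k^*\}-(n-k^*)/n$. Consider the four sequences $Y_i'$, $t_iY_i'$, $\|Y_i'\|^2$ and $Y_i'\otimes Y_i'$, the last in Hilbert–Schmidt norm. After centering, their terms are bounded by $2a_0^2n$ for large $n$. Their second moments sum to at most $Cn^{3-\rho}$, where $\rho=\min(q/2,2)>1$. By (4.1), each centered sum has norm at most $\eta n$, except with probability

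$$\mathcal O\big(n^{-(\rho-1)\eta/(2a_0^2)}\big).$$

For small $a_0$ this is $\mathcal O(\pi_n/n)$. Let $\Omega_n$ be the event that these four bounds hold and that at most $m-1$ indices are large. This gives (4.3) and (i).

Let $nB$ be the scatter operator of the $n'$ observations with non-large indices, about their own mean. Adding one observation to a sample adds a nonnegative operator of rank at most one to its scatter. So $D=\hat K-B$ has the stated form. With $\sum'$ denoting summation over the non-large indices,

$$nB={\sum}'(Y_i+t_i\Delta)^{\otimes2}-\frac1{n'}\Big({\sum}'(Y_i+t_i\Delta)\Big)^{\otimes2}.$$

Uniformly over $\mathcal P$, we have $\mathbb EY_1'=o(1)$ and $\mathbb E\,Y_1'\otimes Y_1'=\mathrm{Cov}(Y_1)+o(1)$. Also $|\sum't_i|\le m$ and $|n^{-1}\sum't_i^2-\theta(1-\theta)|\le\eta+o(1)$. Hence, on $\Omega_n$,

$$\|B-K_A\|\le(3+2\varepsilon+\varepsilon^2)\eta+o(1).$$

This proves (ii) for small $\eta$, and Lemma 4.2 gives (iii). □

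Put $\kappa=\min(\theta,1-\theta)/2$ and take $\eta\le\kappa$. For any sequence $x_i=\mu+\Delta\mathbb I\{i>k^*\}+y_i$,

$$S(k)=\sum_{i\le k}(x_i-\bar x)=-\omega(k)\Delta+N(k),\tag{4.4}$$

where

$$\omega(k)=\min(k,k^*)-\frac{kk^*}n,\qquad N(k)=\sum_{i\le k}(y_i-\bar y).$$

A *block* is a set of indices of the form $(k,k^*]$ or $(k^*,k]$ with $0\le k\le n$.

**Lemma 4.4** *Let $|\cdot|$ be a seminorm induced by a semi-inner product, with $|\Delta|>0$. Let $k^*\in I_n$, $1\le L\le\kappa n$ and $b_0=\kappa^2/40$. Suppose that*

$$\Big|\sum_{i\in J}y_i\Big|\le b_0|\Delta|\,\#J$$

*for every block $J$ with $\#J\ge L$. Then every maximizer of $|S(k)|$ satisfies $|k-k^*|<L$.*

**Proof.** Let $h=|k-k^*|\ge L$. The two longest blocks give $|\bar y|\le b_0|\Delta|$, so $|N(k^*)-N(k)|\le2b_0|\Delta|h$. The case $k=0$ gives $|N(k^*)|\le2b_0|\Delta|n$, and hence $|N(k^*)+N(k)|\le6b_0|\Delta|n$. Moreover,

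$$\kappa h\le\omega(k^*)-\omega(k)\le h,\qquad\kappa n/2\le\omega(k^*)+\omega(k)\le n.$$

Taking the inner product of $S(k^*)-S(k)$ and $S(k^*)+S(k)$, we obtain

$$|S(k^*)|^2-|S(k)|^2\ge hn|\Delta|^2(\kappa^2/2-8b_0-12b_0^2)>0.\qquad\square$$

### 4.2 Proof of Theorem 2.1

The proof has two parts. We first show that the scores carry little information about $k^*$ once the change is hidden. We then construct error laws under which it is hidden with probability of order $\pi_n$.

**Lemma 4.5** *Let $k^*=\lfloor\theta n\rfloor$, let $i_1,\dots,i_m\le k^*$ be distinct, and let $E\subset e^\perp$ have dimension $d$. Suppose that*

$$X_i=\mu+\Delta\mathbb I\{i>k^*\}+Z_i+\sigma g_i+\sqrt n\sum_{j=1}^mv_j\mathbb I\{i=i_j\}.$$

*Here the $v_j$ are deterministic, all $Z_i$ and $g_i$ are independent and centered, and $g_i$ is standard Gaussian on $E$. Assume the following.*

*(a) $Z_i+\sigma g_i$ has covariance $K_0$ for $i\notin\{i_1,\dots,i_m\}$.*

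*(b) $\varepsilon_n$, $\sigma$, $1/\sigma$, $\|v_j\|$ and $\mathbb E\|Z_i\|^4$ are at most $\Lambda$.*

*(c) The operator*

$$B=K_0+\sum_jv_j\otimes v_j+\frac{k^*}n\Big(1-\frac{k^*}n\Big)\Delta\otimes\Delta$$

*has leading space $E$, and $\lambda_d(B)-\lambda_{d+1}(B)\ge1/\Lambda$.*

*Let $\mathcal Q_k$ be the law of $\Gamma$ when the change-point is moved to $k$ and everything else is kept. Then, with constants depending only on $\Lambda,d,\theta$,*

$$d_{TV}(\mathcal Q_{k^*},\mathcal Q_{k^*+L})\le C\sqrt{L/n},\qquad1\le L\le n-k^*,\tag{4.5}$$

*and, when the change-point is $k^*$,*

$$\mathbb P(\hat k_n\le k^*/2)\ge c,\qquad n\ge C.\tag{4.6}$$

**Proof.** Inequality (4.5) is verified in Appendix A. It is also shown there, in (A.1), that $\mathbb E\|\hat K-B\|^2\le C/n$. By this bound and Kolmogorov's inequality, there is $C_1$ such that, with probability at least $1/2$,

$$\|\hat K-B\|\le C_1/\sqrt n,\qquad\max_k\|N(k)\|\le C_1\sqrt n.$$

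Here $N$ is as in (4.4) and includes the terms $\sqrt n\,v_j$.

Fix a unit vector $f\in E$, and let $l=\lfloor k^*/4\rfloor$ and $t>0$. Modify the sample by adding $tf/\sqrt n$ to $X_1,\dots,X_l$ and subtracting it from $X_{l+1},\dots,X_{2l}$. This preserves $\bar X$ and all $S(k)$ with $k\ge2l$, and it adds $tlf/\sqrt n$ to $S(l)$. Since

$$\sum_{i\le l}X_i-\sum_{l<i\le2l}X_i=2N(l)-N(2l),$$

the modification changes $\hat K$ by at most $C(t+t^2)/n$ on the event above.

For $n\ge n_0(t)$, the modified covariance is thus within $2C_1/\sqrt n$ of $B$. As $e\perp E$, its seminorm (1.2) satisfies

$$|\Delta|\le C/\sqrt n,\qquad|f|\ge c,\qquad|x|\le C\|x\|,$$

with constants independent of $t$. The modified sample therefore has $|S(k)|\le C\sqrt n$ for $k\ge2l$, and $|S(l)|\ge(ct-C)\sqrt n$. For a large constant $t$, it gives $\hat k_n<2l$ with probability at least $1/2$.

The modification is a shift of the Gaussian variables $g_i$. Its likelihood ratio has second moment at most $\exp(t^2/\sigma^2)$. By the Cauchy–Schwarz inequality, the original sample gives $\hat k_n<2l$ with probability at least $\exp(-t^2/\sigma^2)/4$. □

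The error laws have rare large jumps, a device familiar from lower bounds for the empirical mean (Catoni, 2012).

**Lemma 4.6** *Let $n_1<n_2<\dots$ be a finite or infinite sequence, with $n_1$ sufficiently large. There is a law in $\mathcal P$ with covariance $K$ and the following property. For $n=n_r$, there are disjoint events, of total probability at least $c\,2^{-rm}\pi_n$, given each of which the assumptions of Lemma 4.5 hold. The events are defined by the errors and the variables that generate them. The constant $\Lambda$ depends on the sequence only through $n_1,\dots,n_{r-1}$.*

**Proof.** Take $N,w_j,W,E$ from Lemma 4.1. For a small $\alpha>0$, put

$$\beta_r=\alpha2^{-r}n_r^{1-q/2},\qquad\bar\beta_r=\sum_{s\ge r}\beta_s\le\alpha,\qquad p_r=\frac{\beta_r}{n_r(1+\bar\beta_r)}.$$

Let $\zeta_{rj}$ equal $1$ or $-1$ with probability $p_r/2$ each, and $0$ otherwise. Define

$$Y=G+\sum_r\sum_{j=1}^m\sqrt{n_r(1+\bar\beta_r)}\;\zeta_{rj}w_j,\qquad G\sim\mathcal N(0,K-\bar\beta_1W),$$

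with all variables independent. Since $w_j\in H_N$, we have $K-\bar\beta_1W\ge K/2$ for small $\alpha$. So $G$ exists, and $G=G'+\sigma g$ with independent Gaussian summands, where $g$ is standard on $E$ and $\sigma^2=\lambda_N/2$.

The double sum has covariance $\bar\beta_1W$ and $L^q$ norm at most $C\sum_r(\alpha2^{-r})^{1/q}$. By Jensen's inequality, the $L^q$ norm of $G$ is at most that of a Gaussian element with covariance $K$. Hence $Y$ has covariance $K$, and $\mathbb E\|Y\|^q\le M$ for small $\alpha$.

Let $n=n_r$, and write $\zeta^{(i)}_{sj}$ for the variables belonging to $Y_i$. For distinct $i_1,\dots,i_m\le\lfloor\theta n\rfloor$, consider the event that $\zeta_{rj}^{(i_j)}=1$ for every $j$, while all other $\zeta_{sj}^{(i)}$ with $s\ge r$ and $i\le n$ vanish. These events are disjoint. Each has probability at least

$$(p_r/2)^m\Big(1-mn_r\sum_{s\ge r}p_s\Big)\ge(p_r/2)^m(1-m\alpha).$$

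Their total probability is therefore at least $c(n_rp_r)^m\ge c\,2^{-rm}\pi_n$.

Given such an event, let $Z_i$ be the sum of $G_i'$ and the terms with $s<r$. Its fourth moment is bounded in terms of $n_1,\dots,n_{r-1}$. We have $K_0=K-\bar\beta_rW$ and $v_j=(1+\bar\beta_r)^{1/2}w_j$, so that

$$K_0+\sum_jv_j\otimes v_j=K+W.$$

Thus $B=K_A+W+o(1)\,e\otimes e$. Since $e\perp E$, Lemma 4.1 gives assumption (c) for large $n$. □

**Proof of Theorem 2.1.** Apply Lemma 4.6 to the one-term sequence $n_1=n$, so that $\Lambda$ does not depend on $n$. Let $k_0=\lfloor\theta n\rfloor$ and $k_1=k_0+2L$. If $L\le cn$ with $c$ small, both points belong to $I_n$. By (4.5), the two laws of $\Gamma$, given any one of the events of Lemma 4.6, are then within $1/2$ in total variation.

The events $\{|\tilde k-k_0|<L\}$ and $\{|\tilde k-k_1|<L\}$ are disjoint. Hence the two conditional error probabilities sum to at least $1/2$. Summing over the conditioning events proves the theorem. □

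### 4.3 Proof of Theorem 2.2

Let $x_i=PX_i$, where $P=\hat P$ for $\check k_n$ and $P$ is the identity for $k_n^\circ$. Choose $b\ge\varepsilon$ with $Mb^{-q}\le1/4$, and let $T\ge8b$. The estimator is defined in three steps.

1. Let $x_o$ be the first point that has more than half of the sample within distance $4b$. Take $x_o=x_1$ if there is none.
2. Replace by $x_o$ every $x_i$ with $\|x_i-x_o\|>2T$.
3. Return the smallest maximizer of $\|S(k)\|$ for the resulting sequence.

The procedure depends only on the distances $\|x_i-x_j\|$. For $P=\hat P$ these are determined by $\Gamma$, so $\check k_n$ is score-based. We may also take $\mu=0$.

Except with probability $\exp(-n/8)$, more than half of the indices satisfy $\|Y_i\|\le b$, and hence $\|x_i\|\le2b$. In that case step 1 finds a point, and $\|x_o\|\le6b$. Write the sequence after step 2 as $P\Delta\,\mathbb I\{i>k^*\}+y_i$. If $\|Y_i\|\le T$, then $x_i$ is not replaced and $y_i=PY_i$. In all cases $\|y_i\|\le3T$. Therefore, for every block $J$,

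$$\Big\|\sum_{i\in J}y_i\Big\|\le\Big\|\sum_{i\in J}Y_i\mathbb I\{\|Y_i\|\le T\}\Big\|+3T\sum_{i\in J}\mathbb I\{\|Y_i\|>T\}.$$

The right-hand side does not involve $P$. Its summands are bounded, with means of norm at most $MT^{1-q}$ and $3MT^{1-q}$, respectively.

Let $c_1\in(0,\varepsilon]$ be a lower bound for $\|\hat P\Delta\|$ on $\Omega_n$. Choose $T$ so that $4MT^{1-q}\le b_0c_1/2$. By (4.1), the right-hand side exceeds $b_0c_1\#J$ with probability at most $C\exp(-c\,\#J)$. Summing over the blocks with $\#J\ge L$ gives $C\exp(-cL)$.

For $L\le\kappa n$, both claims now follow from Lemma 4.4, with $\mathbb P(\Omega_n^c)\le C\pi_n$ added when $P=\hat P$. Monotonicity in $L$ extends them to $L\le n$, after adjusting the constants. □

### 4.4 Proof of Theorem 2.3

Appendix B shows that, uniformly over $\mathcal P$ and $k^*\in I_n$,

$$\mathbb P(|\hat k_n-k^*|\ge L,\ \Omega_n)\le C\{\exp(-cL\varepsilon_n^2)+L^{1-q}\varepsilon_n^{-q}\},\qquad1\le L\le n.\tag{4.7}$$

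Together with (4.3), this gives the upper bound. The term $\pi_n$ in the lower bound comes from Theorem 2.1. It remains to obtain the term $L^{1-q}\varepsilon_n^{-q}$ when $L\varepsilon_n^2$ and $n/L$ exceed a large constant.

Let $k^*=\lfloor\theta n\rfloor$, $A=8L\varepsilon_n$ and $p_0=\alpha A^{-q}$. In the stated range, $A\ge1$ and $Lp_0\le\alpha$. Take $Y=G+A\zeta e$, where $G\sim\mathcal N(0,K)$ and the independent variable $\zeta$ equals $\pm1$ with probability $p_0/2$ each and $0$ otherwise. For small $\alpha$, this law belongs to $\mathcal P$. Moreover, with probability at least $1/2$, all $\zeta_i$ in the window $|i-k^*|\le2L$ vanish. Let $X^\circ$ be the sample conditioned on this event.

Fix $i_0\in(k^*+L,k^*+2L]$. With probability at least $p_0/4$, we have $\zeta_{i_0}=-1$ and all other $\zeta_i$ in the window vanish. Given this event, the sample is distributed as $X_i^\circ-Ae\,\mathbb I\{i=i_0\}$. With $x=X_{i_0}^\circ-\bar X^\circ$, its covariance operator is

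$$\hat K=\hat K^\circ-\frac An(e\otimes x+x\otimes e)+\frac{A^2}n\Big(1-\frac1n\Big)e\otimes e.$$

Conditioning on an event of probability at least $1/2$ at most doubles probabilities. Also, the probability that a large index exists tends to zero. Lemma 4.3 and Kolmogorov's inequality therefore show that, with probability at least $1/2$,

$$\|\hat K^\circ-K_A\|\le\eta_1/2,\qquad\|x\|\le C,$$

$$\max_k\|N^\circ(k)\|\le C\sqrt n,\qquad\max_{|k-k^*|\le2L}\|N^\circ(k)-N^\circ(k^*)\|\le C\sqrt L.$$

On this event Lemma 4.2 applies with $D$ a multiple of $e\otimes e$, because $A/n$ is small. Since $\hat\lambda_1\le C(1+A^2/n)$, we get $|y|\le C\|y\|$ for all $y\in H$, and

$$L|\Delta|^2\ge\frac{cL\varepsilon_n^2}{1+A^2/n}\ge c\min(L\varepsilon_n^2,\ n/L).$$

Now $S(k)=-\tilde\omega(k)\Delta+N^\circ(k)$, where $\tilde\omega(k)=\omega(k)+8L(\mathbb I\{k\ge i_0\}-k/n)$. For $|k-k^*|<L$,

$$L\le\tilde\omega(i_0)-\tilde\omega(k)\le11L,\qquad\kappa n/2\le\tilde\omega(i_0)+\tilde\omega(k)\le n.$$

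It follows that

$$\frac1n\big(|S(i_0)|^2-|S(k)|^2\big)\ge\frac\kappa2L|\Delta|^2-C\sqrt L\,|\Delta|-C>0.$$

Thus $|\hat k_n-k^*|\ge L$. Summing over the $L$ disjoint events indexed by $i_0$ gives $r_n(\hat k_n,L)\ge Lp_0/8\ge cL^{1-q}\varepsilon_n^{-q}$. For a constant change, the remaining bounded values of $L$ are covered by monotonicity. □

### 4.5 Proof of Theorem 2.4

(i) The given law belongs to $\mathcal P$ for a suitable $M$. Since it is fixed, $n\mathbb P(\|Y_1\|>a_0\sqrt n)=o(n^{1-q/2})$, and (4.3) gives $\mathbb P(\Omega_n^c)=o(\pi_n)$. Put $D_n=\varepsilon_n^2|\hat k_n-k^*|\le n\varepsilon_n^2$. By (2.4),

$$\mathbb E[D_n^p;\Omega_n^c]\le(n\varepsilon_n^2)^p\,o(\pi_n)\to0.$$

By (4.7), $\mathbb P(D_n\ge x,\Omega_n)\le Cx^{1-q}$ for $x\ge1$. As $p<q-1$, these two bounds give uniform integrability.

(ii) The sequence $u_n=(n\varepsilon_n^2)^p\pi_n$ is unbounded. Consider the law of Lemma 4.6 for an infinite sequence $(n_r)$. For $n=n_r\ge C_r$, inequality (4.6) gives

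$$\mathbb ED_n^p\ge c_ru_n.$$

The two-point argument used for Theorem 2.1, with $L$ a small multiple of $n$, gives

$$\max_{k^*\in I_n}\mathbb E\big[(\varepsilon_n^2|\tilde k_n-k^*|)^p\big]\ge c_ru_n$$

for every score-based $\tilde k_n$. The positive constants $c_r,C_r$ depend on the sequence only through $r$ and $n_1,\dots,n_{r-1}$. We may therefore choose $n_r>\max(n_{r-1},C_r)$ recursively so that $c_ru_{n_r}\ge r$. □

**Proof of (3.1).** The errors have the form $Y_i=G_i'+\sigma g_i+\xi_i\varphi_2$ with independent summands. Here $G_i'$ is Gaussian, $g_i$ is standard Gaussian on $E=\mathrm{span}(\varphi_2)\subset e^\perp$, $\sigma^2=\lambda_2/2$, and $\xi_i$ is a scaled Student variable.

With probability at least $cn^{-3/2}$, one index $i_1\le k^*$ has $\xi_{i_1}\in[\sqrt n,2\sqrt n]$ and all other indices have $|\xi_i|<\sqrt n$. Condition on this event, on $i_1$ and on $\xi_{i_1}$. The other $\xi_i$ remain independent, identically distributed and symmetric, with bounded fourth moments.

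Take $v_1=\xi_{i_1}\varphi_2/\sqrt n$. The operator $B$ of Lemma 4.5 then has eigenvalue at least $1$ on $E$, and norm at most $\lambda_1+1/4<1/2$ on $E^\perp$. By (4.6), $\mathbb P(\hat k_n\le k^*/2)\ge cn^{-3/2}$, which implies (3.1). □

## Appendices

## A Verification of inequality (4.5)

We pass continuously from one change-point to the other, and cancel the effect on $\Gamma$ by a small displacement of the Gaussian variables. Gaussian integration by parts bounds the cost of this displacement. This use of integration by parts is standard in Malliavin calculus; see Gobet (2001) for a statistical application. We may assume $L\le cn$, since otherwise (4.5) is trivial.

*Interpolation.* For $s\in[0,1]$, replace $\mathbb I\{i>k^*\}$ by $\mathbb I\{i>k^*\}-s\,\mathbb I\{k^*<i\le k^*+L\}$. Let $(t_{s,i})_{i\le n}$ be this sequence minus its average, and let $\hat K_s$ be the resulting sample covariance. Put

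$$B_s=K_0+\sum_jv_j\otimes v_j+\Big(\frac1n\sum_it_{s,i}^2\Big)\Delta\otimes\Delta.$$

Both $B_s-B$ and $\partial_sB_s$ are multiples of $e\otimes e$ of norm at most $CL/n$. So $B_s$ has leading space $E$ and gap at least $1/(2\Lambda)$.

Write $\xi_i=Z_i+\sigma g_i$. The difference $\hat K_s-B_s$ consists of the terms

$$\frac1n\sum_i\xi_i\otimes\xi_i-K_0,\qquad\frac1n\sum_it_{s,i}\,\xi_i\otimes\Delta,\qquad\frac1{\sqrt n}\sum_jv_j\otimes(\xi_{i_j}+t_{s,i_j}\Delta),$$

the adjoints of the last two, and $-(\bar\xi+n^{-1/2}\sum_jv_j)^{\otimes2}$. By independence and the fourth moment bound, each has mean square Hilbert–Schmidt norm at most $C/n$. Hence

$$\mathbb E\|\hat K_s-B_s\|_{HS}^2\le C/n.\tag{A.1}$$

Let $\chi=\chi_0(\|\hat K_s-B_s\|_{HS}^2)$, where $\chi_0$ is smooth with values in $[0,1]$, equals one on $[0,c_0]$, and vanishes on $[2c_0,\infty)$. Choose $c_0$ so small that, on the support of $\chi$, the operator $\hat K_s$ has gap at least $1/(4\Lambda)$ and $\|\hat P-P_E\|\le1/2$. Here $P_E$ is the projection onto $E$. By (A.1) and $e\perp E$,

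$$\mathbb P(\|\hat K_s-B_s\|_{HS}^2>c_0)\le C/n,\qquad\mathbb E[\chi\|\hat Pe\|^2]\le C/n.\tag{A.2}$$

*Coordinates.* Identify the vectors in $\mathbb R^n$ that sum to zero isometrically with $\mathbb R^{n-1}$. Let $\mathbf X_s:H\to\mathbb R^{n-1}$ be the map $x\mapsto(\langle X_i-\bar X,x\rangle)_{i\le n}$ for the interpolated sample. Then

$$\hat K_s=\mathbf X_s^*\mathbf X_s/n,\qquad\partial_s\mathbf X_s=h\otimes e,$$

where

$$h_i=-\varepsilon_n\big(\mathbb I\{k^*<i\le k^*+L\}-L/n\big),\qquad\|h\|\le C\sqrt L.$$

Let $\Theta=\mathbf X_s\mathbf X_s^*$, and let $Q$ project onto its $d$ leading eigenvectors. On the support of $\chi$, we have $\Gamma=\Theta Q$ and $Q\mathbf X_s=\mathbf X_s\hat P$.

Fix an isometry $\Phi:\mathbb R^d\to E$, and put $U=\mathbf X_s\Phi$ and $y=\mathbf X_se$. Condition on all $Z_i$. Then the restriction of $\mathbf X_s$ to $E^\perp$ is deterministic, and so is $y$. Moreover, $U=U_0+\sigma g$ does not depend on $s$, where $U_0$ is deterministic and $g$ is a standard Gaussian $(n-1)\times d$ matrix. We regard $\chi$ and $\Gamma$ as functions of $(s,U)$, and give $(n-1)\times d$ matrices the Frobenius norm. The function $\chi$ has compact support, and $\Gamma$ is smooth near that support.

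On the support of $\chi$, we have $\|\mathbf X_s\|\le C\sqrt n$, the gap of $\Theta$ is at least $cn$, and

$$U^TQU=n\,\Phi^*\hat P\hat K_s\hat P\Phi\ge cn\,I_d.$$

Define $F=QU(U^TQU)^{-1}$. Then $U^TF=I_d$, and $F$ has the same range as $Q$. A variation $dU$ produces $\|d\Theta\|\le C\sqrt n\,\|dU\|$, and hence $\|dQ\|\le C\|dU\|/\sqrt n$. By the product rule,

$$\|F\|\le C/\sqrt n,\qquad\|dF\|\le C\|dU\|/n.\tag{A.3}$$

Finally, set

$$a=F^Ty,\qquad b=F^Th,\qquad A=\tfrac12(ab^T+ba^T),\qquad V=-ha^T-yb^T+UA.$$

Write $\mathcal D=\partial_s+\langle V,\nabla_U\rangle$.

**Lemma A.1** *On the support of $\chi$, $\mathcal D\Gamma=0$.*

**Proof.** We have $\mathcal D\Theta=hy^T+yh^T+VU^T+UV^T$ and

$$V^TF=-ab^T-ba^T+A=-A.$$

Therefore $(\mathcal D\Theta)F=ha^T+yb^T+V-UA=0$, that is, $(\mathcal D\Theta)Q=0$. The derivative of $Q$ is a linear function of the off-diagonal block $(I-Q)(\mathcal D\Theta)Q$, so $\mathcal DQ=0$. Hence $\mathcal D(\Theta Q)=0$. □

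**Lemma A.2** *Uniformly in $s$,*

$$\mathbb E\big[\,|\mathcal D\chi|+\chi|\operatorname{div}_UV|+\chi|\langle g,V\rangle|\,\big]\le C\sqrt{L/n}.$$

**Proof.** By (A.3), on the support of $\chi$,

$$\|a\|\le C,\qquad\|b\|\le C\sqrt{L/n},\qquad\|\nabla_Ua\|\le C/\sqrt n,\qquad\|\nabla_Ub\|\le C\sqrt L/n.\tag{A.4}$$

In mean square, $a$ and $b$ are smaller. The identity $Q\mathbf X_s=\mathbf X_s\hat P$ gives $\|a\|\le C\|\hat Pe\|$ and $\|b\|\le C\|\hat P\mathbf X_s^*h\|/n$. Further,

$$\mathbf X_s^*h=\Big(\sum_ih_it_{s,i}\Big)\Delta+\sum_ih_i\xi_i+\sqrt n\sum_jh_{i_j}v_j.$$

The coefficient of $\Delta$ is at most $CL$ in absolute value. The second term has mean square at most $CL$. The third has norm at most $CL/\sqrt n$, because $i_j\le k^*$. With (A.2), we obtain

$$\mathbb E[\chi\|a\|^2]\le C/n,\qquad\mathbb E[\chi\|b\|^2]\le CL/n^2.\tag{A.5}$$

We now bound the three terms in turn.

By (A.4), $\|V\|\le C\sqrt L$. So $\mathcal D\mathbf X_s=h\otimes e+V\Phi^*$ has Hilbert–Schmidt norm at most $C\sqrt L$, and $\|\mathcal D(\hat K_s-B_s)\|_{HS}\le C$ on the support of $\chi$. The first bound in (A.2) then gives $\mathbb E|\mathcal D\chi|\le C/n$.

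The derivative of $V$ with respect to $U$ is

$$dU\mapsto dU\,A+\big(-h\,da^T-y\,db^T+U\,dA\big).$$

The first part has trace $(n-1)a^Tb$. The second factors through $(da,db)$, so it has rank at most $2d$. By (A.4), its norm is at most $C\sqrt{L/n}$. Using (A.5), we get

$$\mathbb E[\chi|\operatorname{div}_UV|]\le n\,\mathbb E[\chi\|a\|\|b\|]+C\sqrt{L/n}\le C\sqrt{L/n}.$$

For the last term, put $z=(\|g\|-\sqrt{(n-1)d})_+$, so that $\mathbb Ez^2\le2$. Since $\|U\|\le C\sqrt n$ and $\|a\|\le C$,

$$|\langle g,V\rangle|\le\|g^Th\|\|a\|+\|g^Ty\|\|b\|+Cn\|a\|\|b\|+C\sqrt n\,z\|b\|.$$

Here $\mathbb E\|g^Th\|^2\le CL$. As $g$ is independent of $y$, also $\mathbb E\|g^Ty\|^2=d\,\mathbb E\|y\|^2\le Cn$. The Cauchy–Schwarz inequality and (A.5) complete the proof. □

Let $f$ be smooth with $|f|\le1$. Conditionally on the $Z_i$, Lemma A.1 and Gaussian integration by parts give

$$\begin{aligned}\frac d{ds}\mathbb E_g[f(\Gamma)\chi]&=\mathbb E_g\big[f(\Gamma)\,\partial_s\chi-\langle\nabla_Uf(\Gamma),\chi V\rangle\big]\\&=\mathbb E_g\Big[f(\Gamma)\big(\mathcal D\chi+\chi\operatorname{div}_UV-\sigma^{-1}\chi\langle g,V\rangle\big)\Big].\end{aligned}$$

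Integrate over $s\in[0,1]$ and over the $Z_i$. By Lemma A.2, $\mathbb E[f(\Gamma)\chi]$ changes by at most $C\sqrt{L/n}$. By (A.2), removing $\chi$ at $s=0$ and $s=1$ costs at most $C/n$. Taking the supremum over $f$ proves (4.5). □

## B Verification of inequality (4.7)

We may assume $L\varepsilon_n^2\ge1$, since otherwise the bound is trivial. By monotonicity, we may also assume $L\le\kappa n$. Let $A$ be the maximum of $\|Y_i\|$ over the large indices, with $A=0$ if there are none. Put $T=1+A^2/n$.

**Lemma B.1** *On $\Omega_n$, the seminorm (1.2) satisfies*

$$|x|\le C\|x\|,\qquad|\Delta|\ge c\,\varepsilon_n/\sqrt T,\qquad\max_i|Y_i|\le C\sqrt n.$$

**Proof.** The first two bounds follow from Lemma 4.3 and $\hat\lambda_1\le n^{-1}\sum\|X_i-\mu\|^2\le CT$. For the third, note that $\sum_i|X_i-\bar X|^2=nd$. Choosing a non-large index $j$, we get

$$|Y_i|\le|X_i-X_j|+|Y_j|+|\Delta|\le C\sqrt n.\qquad\square$$

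Suppose that $\Omega_n$ occurs and $|\hat k_n-k^*|\ge L$. Then the condition of Lemma 4.4 fails for some block. Split its sum into large and non-large indices, and recall that at most $m-1$ indices are large. By Lemma B.1, for some $h\in\{2L,4L,\dots\}$ with $h\le2n$, one of the following events occurs, where $c_1>0$ is a constant.

- $\mathcal A_h$: some block $J$ with $\#J\le h$ satisfies $\|\sum_{i\in J}Y_i'\|\ge c_1h\varepsilon_n/\sqrt T$.
- $\mathcal B_h$: there is a large index within distance $h$ of $k^*$, and $nT\ge c_1h^2\varepsilon_n^2$.

**Lemma B.2** *For $1\le h\le2n$,*

$$\mathbb P(\mathcal A_h)+\mathbb P(\mathcal B_h)\le C\{\exp(-ch\varepsilon_n^2)+h^{1-q}\varepsilon_n^{-q}\}.$$

**Proof.** We start with $\mathcal B_h$. If $c_1h^2\varepsilon_n^2\le2n$, then

$$\mathbb P(\mathcal B_h)\le Chn^{-q/2}\le Ch(h\varepsilon_n)^{-q}.$$

Otherwise $\mathcal B_h$ implies $A\ge ch\varepsilon_n$. Either this maximum is attained within distance $h$ of $k^*$, or it is attained elsewhere and a second large index lies within that distance. By independence,

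$$\mathbb P(\mathcal B_h)\le Ch(h\varepsilon_n)^{-q}+Cn(h\varepsilon_n)^{-q}\,hn^{-q/2}\le Ch^{1-q}\varepsilon_n^{-q}.$$

For $\mathcal A_h$, condition on the set of large indices and on their values. This fixes $T$. The remaining errors are independent, with $q$th moments at most $2M$ and means of norm at most $Cn^{(1-q)/2}$. The means contribute at most $C\sqrt h$ to any sum of at most $h$ terms. This only affects the constants in (4.2), which is trivial for $x\le C\sqrt h$. The conditional probability of $\mathcal A_h$ is therefore at most

$$C\exp(-ch\varepsilon_n^2/T)+Ch^{1-q}\varepsilon_n^{-q}\,T^{q/2}.$$

On $\{A=0\}$ we have $T=1$. On $\{A>0\}$ we have $T\le CA^2/n$, so $\mathbb E[T^{q/2};A>0]\le Cn^{1-q/2}$. Hence $\mathbb ET^{q/2}\le C$. Since $\exp(-x)\le Cx^{-q/2}$ and $h\le2n$,

$$\mathbb E[\exp(-ch\varepsilon_n^2/T);A>0]\le C(h\varepsilon_n^2)^{-q/2}n^{1-q/2}\le Ch^{1-q}\varepsilon_n^{-q}.$$

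Taking expectations proves the lemma. □

Summing Lemma B.2 over $h=2L,4L,\dots$ gives (4.7). □
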